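# Choosing the partition in SIF and other hierarchical preconditioners: an all-or-nothing hardness theorem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Structured incomplete factorization (SIF) and related preconditioners for symmetric positive definite (SPD) matrices start from a hierarchical partition of the unknowns. We study how well this partition can be chosen in polynomial time when the goal is a small condition number. For every fixed $\varepsilon>0$, there is a constant $b$ for which it is NP-hard to distinguish two kinds of $n\times n$ SPD matrices $A$ with at most $b$ nonzeros per row. For the first kind, block Jacobi with suitable blocks of size at most $b$ reduces the condition number to $\kappa(A)^\varepsilon$. For the second kind, no SPD preconditioner of hierarchical off-diagonal rank at most $n/b$, on any tree, reduces it below $(1-\varepsilon)\kappa(A)$. The same gap holds for block 5-point and 7-point matrices on meshes with $N^d$ points, $d=2,3$, between the ranks $b$ and $N^{d-1}/b$. For block Jacobi with a fixed block size $b$, we also give a polynomial-time partitioning algorithm that is optimal up to the exponent $2+\log_2 b$ and a factor depending only on $b$. The hardness results are worst-case statements about specially constructed matrices.

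**KEY WORDS:** SIF preconditioning; scaled off-diagonal block; hierarchical partition; block Jacobi; hardness of approximation

## 1. INTRODUCTION

A rank-structured preconditioner replaces an SPD matrix $A$ by a matrix whose off-diagonal blocks have low rank with respect to a hierarchical partition. Structured incomplete factorization (SIF) [23] is a black-box technique of this type. It truncates each off-diagonal block after scaling it with the inverse Cholesky factors of the two adjacent diagonal blocks. Xin, Xia, Cauley, and Balakrishnan [24] determined the spectrum after one such step, and analyzed the multilevel scheme for 2D and 3D Laplacians cut along mesh slices. In their analysis, the performance is governed by the singular values of the scaled blocks. They propose faster decay of these values as a route to better preconditioners.

At a single cut, these singular values depend only on $A$ and on where the cut is made. Once the cut and the rank are fixed, the 1-level SIF preconditioner is optimal (Corollary 2.1). The remaining freedom is the partition. This raises a basic question for black-box preconditioning: if some partition gives an excellent preconditioner, can we find one that gives at least a useful one?

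Existing methods choose the partition heuristically. Examples are block orderings based on the sparsity graph [17], bisections designed to reduce the largest scaled singular value [21], and clusterings based on distances computed from the matrix entries [25].

The known theory for neighboring problems is encouraging. Elimination orderings for matrices with boundedly many nonzeros per row can be optimized within polylogarithmic factors [1]. On a given tree, nearly optimal hierarchical approximations in the Frobenius norm can be computed from matrix-vector products [7]. If $A$ itself has off-diagonal ranks at most $r$ on some tree, such a tree can be found in time $2^{O(r^2)}$ times a polynomial. This follows from the recent branch-width algorithm of Korhonen and Oum [11]. To our knowledge, no comparable guarantee and no inapproximability result has been published for the condition number.

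We show that, in the worst case, the answer to the question is negative in an extreme sense. In the following, $\varepsilon$ is fixed and $b=\exp(\varepsilon^{-O(1)})$. The hierarchical rank of a preconditioner is its largest off-diagonal block row rank, on the best tree. Our results are these.

1. For sparse SPD matrices, it is NP-hard to tell whether block Jacobi with blocks of size at most $b$ can reach $\kappa(A)^\varepsilon$, or whether every SPD preconditioner of hierarchical rank at most $n/b$ leaves at least $(1-\varepsilon)\kappa(A)$ (Theorem 4.1). Here $\kappa(A)$ can range from barely above 1 to exponentially large. Both limits in the second case are essentially the largest possible, since the identity gives $\kappa(A)$ and rank $n/2$ gives 1.

2. Knowing a mesh does not remove the difficulty. For block 5-point and 7-point matrices on $N^d$ points, the same gap holds between the ranks $b$ and $N^{d-1}/b$ (Theorem 4.2). Rank $2bN^{d-1}$ already represents these matrices exactly.

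3. For any SPD matrix and any fixed block size $b$, we can find in polynomial time a block Jacobi preconditioner with condition number at most $c_b\beta^{2+\log_2b}$, where $\beta$ is the optimum for that block size (Theorem 5.1). Unless P = NP, the block size in the first result must therefore grow exponentially with $1/\varepsilon$.

The link between preconditioning and complexity is a reflection. A cut is harmless exactly when changing the signs on one side changes every $A$-norm only slightly. We build matrices in which this property depends on the polynomial degree of the sign pattern.

Several ingredients are borrowed. We use the PCP theorem [3, 10], parallel repetition [18], and long codes [5]. The decoding through small fixing sets follows work on promise constraint satisfaction [4, 6] and uses an argument of Nisan [16]. Lemma 3.1 combines the dual polynomial of Špalek [20] with a grading by degree of the kind used by Magnin and Roland [15] in quantum query complexity.

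Section 2 treats a given cut. Section 3 constructs the matrices, and Section 4 proves the hardness results. Section 5 gives the algorithm. We use the following notation.

- $\kappa(A,M)=\lambda_{\max}(M^{-1}A)/\lambda_{\min}(M^{-1}A)$, and $\kappa(A)=\kappa(A,I)$.
- $\sigma_j(C)$ is the $j$th largest singular value of $C$, taken as zero beyond the size of $C$.
- $A_{S,S'}$ is the submatrix with row set $S$ and column set $S'$, and $S^c=\{1:n\}\setminus S$.
- A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. The sign matrix $D_S$ has $+1$ exactly on $S$.
- $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## 2. SPECTRAL ANALYSIS FOR A GIVEN CUT

### 2.1. Review of SIF preconditioning and hierarchical ranks

For a nonempty proper subset $S$ of $\{1:n\}$, let $A_{S,S}=L_1L_1^T$ and $A_{S^c,S^c}=L_2L_2^T$. The scaled off-diagonal block is
$$C_S=L_1^{-1}A_{S,S^c}L_2^{-T}.$$
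The 1-level SIF preconditioner $\tilde A$ replaces $C_S$ by its rank-$r$ truncated SVD. By [23] and [24, Theorem 2.1],
$$\kappa(A,\tilde A)=\frac{1+\sigma_{r+1}(C_S)}{1-\sigma_{r+1}(C_S)}.\tag{1}$$

A *tree* $\mathcal T$ will mean a recursive bisection of $\{1:n\}$ down to single indices. Its nodes are called *clusters*. They need not be contiguous or balanced. The *hierarchical rank* of a symmetric matrix $M$ is
$$\rho(M)=\min_{\mathcal T}\rho_{\mathcal T}(M),\qquad \rho_{\mathcal T}(M)=\max_{S\in\mathcal T}\operatorname{rank}M_{S,S^c}.$$
The best condition number available at rank $r$ is
$$\kappa_r(A)=\inf\{\kappa(A,M):\ M\text{ is SPD},\ \rho(M)\le r\}.$$

This definition covers the usual formats under every ordering. Suppose the finest diagonal blocks have size at most $b$.

- A block diagonal matrix has $\rho\le b$.
- A hierarchically semiseparable (HSS) matrix of rank $r$ has $\rho\le\max(r,b)$.
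- An $l$-level matrix whose blocks between siblings have rank at most $r$ has $\rho\le\max(lr,b)$. This includes the $l$-level Cholesky and ULV SIF preconditioners of [23, 24].

Inversion of an SPD matrix preserves $\rho$, and a symmetric correction of rank $j$ increases it by at most $j$. Approximate inverses in these formats and low-rank coarse corrections are thus covered as well.

### 2.2. A lower bound for all preconditioners

All our lower bounds come from the following observation.

**Lemma 2.1.** *Let $M$ be symmetric with $\operatorname{rank}M_{S,S^c}\le r$, and let $D=D_S$. Every subspace $\mathcal U$ of dimension greater than $r$ contains a unit vector $u$ with $(Du)^TM(Du)=u^TMu$. Consequently, if $M$ is SPD and*
$$(Du)^TA(Du)\ge\theta\,u^TAu\qquad\text{for all }u\in\mathcal U,$$
*then $\kappa(A,M)\ge\theta$.*

*Proof.* The map $u\mapsto M_{S,S^c}u_{S^c}$ has rank at most $r$, so it annihilates a unit vector $u\in\mathcal U$. For this vector,
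$$u^TMu-(Du)^TM(Du)=4u_S^TM_{S,S^c}u_{S^c}=0.$$
Now compare the quotients $x^TAx/x^TMx$ at $x=Du$ and $x=u$. ∎

**Corollary 2.1.** *The value in (1) is the minimum of $\kappa(A,M)$ over all SPD matrices $M$ with $\operatorname{rank}M_{S,S^c}\le r$.*

*Proof.* We may assume $\sigma_{r+1}(C_S)>0$. Let $p_j,q_j$ be left and right singular vectors of $C_S$, with singular values $\sigma_j$. For $u=\sum_{j\le r+1}\xi_j(L_1^{-T}p_j,\,-L_2^{-T}q_j)$, we have
$$u^TAu=2\sum_j(1-\sigma_j)\xi_j^2,\qquad (Du)^TA(Du)=2\sum_j(1+\sigma_j)\xi_j^2.$$
Apply Lemma 2.1 to the space of these vectors. ∎

The case $r=0$ is classical [9], and related optimality results for low-rank truncations appear in [2].

## 3. SPD MATRICES THAT ENCODE CONSTRAINTS ON PARTITIONS

Throughout this section, fix an integer $k\ge2$, a number $\eta\in(0,1)$, and a rational number $\omega>1$. Put $\kappa=\omega^k$.

### 3.1. A test matrix

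The first building block tolerates some cuts and suffers almost the largest possible loss under others. Let
$$h_0=\lceil 8/\eta\rceil,\qquad m=h_0(k-1)^2.$$
Its rows and columns are indexed by $y\in\{0,1\}^m$. We write $|y|$ for the number of ones in $y$, and $e_i$ for the point with a single one in position $i$.

**Lemma 3.1.** *There are rational orthogonal projectors $P_0,\dots,P_k$, independent of $\omega$ and summing to $I$, such that the following hold with $T=\sum_j\omega^jP_j$.*

*(a) Each $D_i=\operatorname{diag}((-1)^{y_i})$ satisfies $\omega^{-1}T\preceq D_iTD_i\preceq\omega T$.*

*(b) There are unit vectors $u,v$ with $Tu=u$ and $Tv=\kappa v$ such that $|v^TDu|\ge1-\eta$ for every sign matrix $D=\operatorname{diag}(f(y))$ with $f(e_1)=\dots=f(e_m)=-f(0)$.*

*Proof.* Take the $k+1$ nodes $0$, $1$, and $h_0j^2$ for $1\le j\le k-1$. The divided difference coefficients $c_t=\prod_{t'\ne t}(t-t')^{-1}$ on these nodes annihilate all polynomials of degree less than $k$. The numbers $c_0$ and $c_1$ have opposite signs, and $|c_1|\ge|c_0|$. The identity
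$$\prod_{1\le i\le k-1,\ i\ne j}|j^2-i^2|=\frac{(k-1+j)!\,(k-1-j)!}{2j^2}$$
gives
$$\frac{|c_{h_0j^2}|}{|c_0|}=\frac{2}{h_0j^2-1}\cdot\frac{((k-1)!)^2}{(k-1+j)!\,(k-1-j)!}\le\frac4{h_0j^2}.$$
Thus $\sum_{t>1}|c_t|\le7|c_0|/h_0$.

Define $\psi(y)=c_{|y|}/\binom m{|y|}$ if $|y|$ is a node, and $\psi(y)=0$ otherwise. The average of a multilinear monomial of degree $j$ over $|y|=t$ is $\binom tj/\binom mj$, which is a polynomial of degree $j$ in $t$. Hence
$$\sum_y\psi(y)q(y)=0\qquad\text{whenever }\deg q<k.\tag{2}$$
For $f$ as in (b), the terms $\psi(y)f(y)$ with $|y|\le1$ all have the same sign. Since $\|\psi\|_1\ge2|c_0|$,
$$\Big|\sum_y\psi(y)f(y)\Big|\ge\|\psi\|_1-2\sum_{t>1}|c_t|\ge\Big(1-\frac{7\eta}8\Big)\|\psi\|_1.\tag{3}$$

On the support of $\psi$, let $\hat u$ be a positive rational approximation of $\sqrt{|\psi|}$, and let $\hat v=\psi/\hat u$. Set both to zero elsewhere. As the approximation improves, $\|\hat u\|_2\|\hat v\|_2$ tends to $\|\psi\|_1$. By (3), we can choose $\hat u$ so that the normalized vectors $u,v$ satisfy the inequality in (b).

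For $0\le j<k$, let $\mathcal F_j$ consist of the vectors $(q(y)\hat u(y))_y$ with $\deg q\le j$. Let $\mathcal F_{-1}=\{0\}$, and let $\mathcal F_k$ be the whole space. Define $P_j$ as the orthogonal projector onto $\mathcal F_j\cap\mathcal F_{j-1}^\perp$. These projectors are rational. Clearly $P_0u=u$, and (2) gives $P_kv=v$. This proves (b).

The matrix $D_i$ multiplies by $1-2y_i$, so $D_i\mathcal F_j\subseteq\mathcal F_{j+1}$ for $j<k$. By symmetry, $P_jD_iP_{j'}=0$ whenever $|j-j'|>1$. With $W(z)=\sum_jz^jP_j$, the function
$$\Phi(z)=z\,W(z)D_iW(z)^{-1}$$
is therefore a matrix polynomial. It is unitary on $|z|=1$, so the maximum principle gives $\|\Phi(\omega^{-1/2})\|_2\le1$. This says that $\|T^{-1/2}D_iT^{1/2}\|_2\le\omega^{1/2}$, or $D_iTD_i\preceq\omega T$. Conjugation by $D_i$ gives the other inequality in (a). ∎

### 3.2. Keeping a group of unknowns together

Different copies of $T$ must see consistent signs. We arrange this by placing several coordinates inside a group of unknowns that is very costly to split.

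**Lemma 3.2.** *For every integer $p\ge1$, there are an integer $g\le(2p/\eta)^{O(1)}$, rational orthonormal vectors $w_1,\dots,w_p\in\mathbb R^g$, and nonzero rational orthogonal projectors $G_-,G_+$ with*
$$G_-+G_++\sum_{j=1}^pw_jw_j^T=I$$
*that have the following property. For every sign matrix $D\ne\pm I$, some unit vectors $u\in\operatorname{range}G_-$ and $v\in\operatorname{range}G_+$ satisfy $|v^TDu|\ge1-\eta$.*

*Proof.* Put $\eta'=\eta/2$. We first find a rational orthogonal matrix $U$, of some order $h$, such that
$$\sigma_{\min}(U_{R,X})^2<\eta'\qquad\text{whenever }1\le|X|\le h/2\text{ and }|R|=|X|+p.\tag{4}$$

Let $h\ge32(p+1)/\eta'$ and draw $U$ from the Haar distribution. Fix $R$ and $X$, and write $q=|X|$. If (4) fails for this pair, each column of $U_{R,X}$ has distance at least $\sqrt{\eta'}$ from the span of the earlier columns.

Condition on the first $j-1$ columns of $U$ indexed by $X$, and suppose their restrictions to $R$ are linearly independent. The next column is uniform on the unit sphere of a subspace of dimension at least $h/2$. The distance in question is the length of its projection onto a fixed subspace of dimension $q+p-j+1$. For the last $\lceil\eta'q/16\rceil$ values of $j$, this dimension is at most $\eta'h/16$, so the mean squared distance is at most $\eta'/8$. By concentration on the sphere [12], the distance reaches $\sqrt{\eta'}$ with probability at most $\exp(-c\eta'h)$. Here $c>0$ is absolute, and $\eta'h$ is assumed to exceed an absolute constant.

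The pair thus fails with probability at most $\exp(-c\eta'^2hq/16)$. There are at most $h^{(p+2)q}$ pairs for each $q$. A union bound gives (4) for some $U$ with $h$ polynomial in $p/\eta'$. Condition (4) is open, and rational orthogonal matrices are dense in the orthogonal group, so $U$ can be taken rational.

Let $\hat U$ consist of the first $h-p$ rows of $U$, and work in $\mathbb R^g=\mathbb R^h\oplus\mathbb R^{h-p}$. The vectors $w_j$ are the last $p$ rows of $U$, padded with zeros. Set
$$G_\pm=\frac12\begin{pmatrix}\hat U^T\hat U&\pm\hat U^T\\ \pm\hat U&I\end{pmatrix}.$$

Let $X$ and $Y$ be the positions of the negative entries of $D$ in the two summands. Replacing $D$ by $-D$ if necessary, assume $|X|\le h/2$. For a unit vector $z\in\mathbb R^{h-p}$, put
$$x=\hat U^Tz,\qquad u=(x,-z)/\sqrt2,\qquad v=(x,z)/\sqrt2.$$
Then $u$ and $v$ are unit vectors in the required ranges, and
$$v^TDu=\|z_Y\|_2^2-\|x_X\|_2^2.$$

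If $|Y|>|X|$, choose $z$ supported on $Y$ with $x_X=0$. This gives $v^TDu=1$.

Otherwise $|Y|\le|X|$, and $X$ is nonempty because $D\ne I$. By (4), there is a unit vector $x_0$ supported on $X$ such that $a+a'<\eta'$, where $a$ and $a'$ are the squared norms of $Ux_0$ on the last $p$ positions and on $Y$, respectively. Take $z=\hat Ux_0/\sqrt{1-a}$. Then
$$\|x_X\|_2^2\ge(x^Tx_0)^2=1-a,\qquad \|z_Y\|_2^2=\frac{a'}{1-a}\le2a'.$$
Hence $|v^TDu|\ge1-2\eta'=1-\eta$. ∎

### 3.3. Assembly of the matrix

A *network* consists of a finite set of *sites* and two lists.

- A *test* is a map $\iota$ from $\{0,1\}^m$ to the sites, not necessarily injective. It has $2^m$ coordinates, and coordinate $y$ is placed at $\iota(y)$. Its matrix is $T$.
- A *link* is a pair of distinct sites, with one coordinate placed at each. Its matrix is
$$\frac12\begin{pmatrix}\kappa+1&1-\kappa\\1-\kappa&\kappa+1\end{pmatrix},$$
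which has eigenvectors $(1,1)$ and $(1,-1)$ with eigenvalues $1$ and $\kappa$.

Suppose at most $p$ coordinates are placed at each site. Give each site $g$ unknowns and its own copy of the objects in Lemma 3.2. Assign distinct vectors $w_j$ to the coordinates placed there. For a test or link $\alpha$ with matrix $T_\alpha$, let the columns of $E_\alpha$ be its assigned vectors, padded to length $n$. Define
$$A=\sum_{\text{sites}}(G_-+\kappa G_+)+\sum_\alpha E_\alpha T_\alpha E_\alpha^T+\sum_{\text{unassigned }w}ww^T.\tag{5}$$

The terms act on mutually orthogonal subspaces that span $\mathbb R^n$. Thus $A$ is rational and SPD, with smallest eigenvalue $1$ and largest eigenvalue $\kappa$. An entry can be nonzero only if its two indices belong to the same site, or to sites that share a test or a link.

For a set $S$ of indices, we count three kinds of *defects*:

1. a site that is *split*, meaning that it meets both $S$ and $S^c$;
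2. a link whose sites are unsplit and lie on opposite sides;
3. a test whose sites are all unsplit, and for which every $\iota(e_i)$ lies on the side opposite to $\iota(0)$.

**Theorem 3.1.** *Let $A$ be given by (5).*

*(a) Suppose the sites are colored so that linked sites have equal colors and, in each test, the color of $\iota(y)$ depends on at most one coordinate of $y$. Then the block Jacobi preconditioner $M$ whose blocks are the color classes satisfies*
$$\frac{1+\omega^{-1}}2A\preceq M\preceq\frac{1+\omega}2A.\tag{6}$$
*In particular, $\kappa(A,M)\le\omega$.*

*(b) If $S$ has $q$ defects, there is a subspace of dimension $q$ whose unit vectors satisfy*
$$u^TAu=1,\qquad(D_Su)^TA(D_Su)\ge1+(1-\eta)^2(\kappa-1).\tag{7}$$

*Proof.* (a) Give the colors independent uniform signs, and let $D$ be the resulting sign matrix. Then $M$ is the expectation of $DAD$. Since $D=\pm I$ on each site, $D$ preserves the range of each term in (5). Conjugation by $D$ changes only the tests in which two colors occur. On such a test, $D$ acts as $\pm I$ or $\pm D_i$, each with probability $1/2$, for one fixed $i$. The matrix of the test becomes $(T+D_iTD_i)/2$, and Lemma 3.1(a) gives (6).

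(b) Associate with a split site the span of its $g$ coordinate vectors. Associate with a defective link or test $\alpha$ the range of $E_\alpha$. These $q$ subspaces are invariant under $D_S$. They are mutually orthogonal, because defective links and tests involve only unsplit sites.

By Lemma 3.2, the form of the link matrix, and Lemma 3.1(b), the $j$th subspace contains unit vectors $u_j,v_j$ with
$$Au_j=u_j,\qquad Av_j=\kappa v_j,\qquad|v_j^TD_Su_j|\ge1-\eta.$$
Moreover, $v_i^TD_Su_j=0$ for $i\ne j$. Since $A\succeq I+(\kappa-1)\sum_jv_jv_j^T$, every unit vector in the span of the $u_j$ satisfies (7). ∎

## 4. HARDNESS OF CHOOSING THE PARTITION

### 4.1. Labeling problems on expanders

A *labeling problem* has a $\Delta$-regular undirected multigraph on a vertex set $V$, with loops allowed, and a label set $\Omega_s$ for each $s\in V$. For adjacent $s,t$, it has a set $\Omega_{st}=\Omega_{ts}$ and maps
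$$\pi_{st}:\Omega_s\to\Omega_{st},\qquad\pi_{ts}:\Omega_t\to\Omega_{st}.$$
A labeling $(a_s)$ *satisfies* an edge $(s,t)$ if $\pi_{st}(a_s)=\pi_{ts}(a_t)$. Fractions of edges refer to the $\Delta|V|$ directed edges.

We use three published facts.

- There is a polynomial-time transformation of 3-CNF formulas into 3-CNF formulas with at most five occurrences of each variable. It preserves satisfiability. For an unsatisfiable input, every assignment falsifies at least a fraction $\alpha_0$ of the output clauses, where $\alpha_0>0$ is absolute [3, 10].
- Regular graphs of constant degree, with edge expansion bounded below by a positive constant, can be constructed in polynomial time for every number of vertices [8].
- If a two-player one-round game has value at most $1-\alpha$, its $j$-fold parallel repetition has value at most $\zeta^j$. Here $\zeta<1$ depends only on $\alpha$ and on the number of possible answers [18].

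The next lemma is a standard combination of them.

**Lemma 4.1.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. For every fixed $\delta\in(0,1/2)$, a 3-CNF formula can be transformed in polynomial time into a labeling problem with $|V|\ge2$ and $\Delta,|\Omega_s|,|\Omega_{st}|\le\delta^{-O(1)}$ such that:*

*(a) every $Z\subset V$ with $|V|/3\le|Z|\le2|V|/3$ cuts at least a fraction $\gamma$ of the edges;*

*(b) if the formula is satisfiable, some labeling satisfies all edges;*

*(c) otherwise, every labeling satisfies less than a fraction $\delta$ of the edges.*

*Proof.* Apply the first fact, and take the clauses as vertices. We may assume that there are at least two. Join clauses that share a variable, and add the edges of an expander. Then add loops to obtain a regular graph of constant degree $\Delta_0$ in which at least half of the edges at each vertex are loops. The normalized adjacency matrix is positive semidefinite. By Cheeger's inequality, its second largest eigenvalue is at most $1-\gamma_0$ for an absolute $\gamma_0>0$.

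The labels of a clause are its satisfying assignments. Consider the game in which two players receive the two ends of a random directed edge, and win if their labels agree on the shared variables. For given strategies, call a clause good if the players win on all edges at that clause. The loops force both players to give it the same label. The labels of the good clauses are therefore consistent with one assignment. For an unsatisfiable input, at least a fraction $\alpha_0$ of the clauses are not good, so the value is at most $1-\alpha_0/(2\Delta_0)$.

Take the $j$-fold tensor power of the graph, with $j$-tuples as labels. Let $\pi_{st}$ restrict each component of a label to the variables shared by the corresponding components of $s$ and $t$. Property (b) is immediate. Parallel repetition gives (c) with $j=O(\log(1/\delta))$. The second eigenvalue is still at most $1-\gamma_0$, so a set of density $z$ cuts at least a fraction $2\gamma_0z(1-z)$ of the edges. This gives (a) with $\gamma=4\gamma_0/9$. ∎

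For functions $x,x'$ on a set $\Omega$ and $B\subseteq\Omega$, let $x[B\leftarrow x']$ equal $x'$ on $B$ and $x$ elsewhere. The following is Nisan's certificate argument [16]. We include the proof because we need the bound to be independent of the alphabet.

**Lemma 4.2.** *Let $\Sigma,\Omega$ be finite sets and $f:\Sigma^\Omega\to\{\pm1\}$. Suppose there are no $x,x'$ and pairwise disjoint $B_1,\dots,B_m$ with*
$$f(x[B_i\leftarrow x'])\ne f(x)\qquad\text{for all }i.$$
*Then for every $x$ there is $R\subseteq\Omega$ with $|R|\le m^2$ such that $f(z)=f(x)$ whenever $z$ agrees with $x$ on $R$.*

*Proof.* Fix $x$. Call $B$ sensitive if some change of $x$ within $B$ changes $f$. Take a maximal disjoint family of inclusion-minimal sensitive sets. Changes on disjoint sets can be recorded in a single $x'$, so the family has fewer than $m$ members.

Let $B$ be a member, and let $z$ agree with $x$ outside $B$ and satisfy $f(z)\ne f(x)$. By minimality, resetting any one coordinate of $z$ in $B$ to its value in $x$ changes $f(z)$. The hypothesis, applied at $z$ with singleton sets, gives $|B|<m$.

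Let $R$ be the union of the family. A sensitive set disjoint from $R$ would contain a minimal one, contrary to maximality. ∎

### 4.2. Sparse SPD matrices

We can now prove the main theorem.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2]$ and let $k=\lceil1/\varepsilon\rceil$. There are an integer $b\le\exp(\varepsilon^{-O(1)})$ and a deterministic polynomial-time algorithm with the following property. Given a 3-CNF formula and a rational $\omega>1$, the algorithm produces a rational SPD matrix $A$, of some order $n$, with at most $b$ nonzeros per row and $\kappa(A)=\omega^k$.*

*(i) If the formula is satisfiable, there is a partition into blocks of size at most $b$ whose block Jacobi preconditioner satisfies*
$$\kappa(A,M)\le\omega\le\kappa(A)^\varepsilon.$$

*(ii) If the formula is unsatisfiable, then for all $r\le n/b$,*
$$\kappa_r(A)\ge1+(1-\varepsilon)(\kappa(A)-1)\ge(1-\varepsilon)\kappa(A).\tag{8}$$

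*Proof.* Use Section 3 with $\eta=\varepsilon/2$, so that $m=O(\varepsilon^{-3})$. Apply Lemma 4.1 with $\delta=\gamma/(2m^4)$, and let $\nu=|V|$.

*The network.* Let $\Sigma_s$ consist of $s$ and its neighbors. The sites of $s$ are the pairs $(s,x)$ with $x:\Omega_s\to\Sigma_s$. For all such functions $x,x'$ and all pairwise disjoint $B_1,\dots,B_m\subseteq\Omega_s$, include the test
$$\iota(y)=\Big(s,\ x\Big[\bigcup_{i:\,y_i=1}B_i\leftarrow x'\Big]\Big).\tag{9}$$
For each pair of distinct adjacent vertices $s,t$ and each $\chi:\Omega_{st}\to\{s,t\}$, include a link between
$$(s,\chi\circ\pi_{st})\quad\text{and}\quad(t,\chi\circ\pi_{ts}).\tag{10}$$

Let $A$ be the matrix (5). The numbers of sites, tests, and links per vertex are at most $\exp(\varepsilon^{-O(1)})$. The same bound follows for $p$, $g$, $n/\nu$, and the number of nonzeros per row. We choose $p$ depending only on $\varepsilon$. The objects in Lemmas 3.1 and 3.2 are then fixed rational data, so $A$ is computable in polynomial time.

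*The satisfiable case.* Let $(a_s)$ satisfy all edges. Give the site $(s,x)$ the color $x(a_s)\in V$. The two sites in (10) receive equal colors, since $\pi_{st}(a_s)=\pi_{ts}(a_t)$. In (9), the label $a_s$ belongs to at most one $B_i$, so the color depends on at most one $y_i$. Theorem 3.1(a) gives $\kappa(A,M)\le\omega$. The color $t$ occurs only at sites of vertices in $\Sigma_t$, so each block has size at most $\exp(\varepsilon^{-O(1)})$.

*The unsatisfiable case.* Let $\bar s$ be the constant function with value $s$. Choose one index in each site $(s,\bar s)$ and call it the terminal of $s$.

Consider any tree. Descend from its root, always entering a child with at least half of the current terminals, until at most $2\nu/3$ terminals remain. The cluster $S$ so reached contains at least $\nu/3$ terminals. We claim that
$$S\text{ has more than }\gamma\nu/8\text{ defects}.\tag{11}$$

Suppose not. Call a vertex faulty if one of its sites or tests, or a link at one of its sites, is a defect. Each defect makes at most two vertices faulty, so at most $\gamma\nu/4$ vertices are faulty. By regularity, at most a fraction $\gamma/2$ of the edges have a faulty end. By Lemma 4.1(a), at least a fraction $\gamma/2$ of the edges join two nonfaulty vertices whose terminals lie on opposite sides of $S$. Call these edges useful.

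For nonfaulty $s$, let $f_s(x)\in\{\pm1\}$ record the side of the unsplit site $(s,x)$. No test (9) of $s$ is a defect, so Lemma 4.2 applies to $f_s$. It gives $R_s\subseteq\Omega_s$ with $|R_s|\le m^2$ such that $f_s(x)=f_s(\bar s)$ whenever $x$ equals $s$ on $R_s$.

For every useful edge $(s,t)$,
$$\pi_{st}(R_s)\cap\pi_{ts}(R_t)\ne\emptyset.\tag{12}$$
Otherwise, let $\chi$ equal $s$ on $\pi_{st}(R_s)$ and $t$ elsewhere. Then
$$f_s(\chi\circ\pi_{st})=f_s(\bar s)\ne f_t(\bar t)=f_t(\chi\circ\pi_{ts}),$$
so the link (10) is a defect. This is impossible because $s$ is nonfaulty.

Choose each $a_s$ independently and uniformly from $R_s$, using an arbitrary label if $R_s$ is empty or undefined. By (12), each useful edge is satisfied with probability at least $m^{-4}$. Some labeling thus satisfies at least a fraction $\gamma/(2m^4)=\delta$ of the edges. This contradicts Lemma 4.1(c) and proves (11).

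Choose $b$ to bound the block sizes, the number of nonzeros per row, and $8n/(\gamma\nu)$. Let $M$ be SPD with $\rho(M)\le n/b\le\gamma\nu/8$, and apply (11) to a tree attaining $\rho(M)$. Theorem 3.1(b) and Lemma 2.1 give (8), since $(1-\eta)^2\ge1-\varepsilon$. ∎

The preconditioner in (i) is the multilevel SIF preconditioner with these blocks as leaves and truncation rank zero. In (ii), Corollary 2.1 shows that every tree has a cut where the scaled singular values essentially do not decay. At that cut, the quotient in (1) stays between $(1-\varepsilon)\kappa(A)$ and $\kappa(A)$ for all $r\le n/b$.

**Corollary 4.1.** *Assume P $\ne$ NP.*

*(a) No polynomial-time algorithm returns, for every matrix in case (i), a tree that supports an SPD preconditioner of rank at most $n/b$ with condition number less than $(1-\varepsilon)\kappa(A)$.*

*(b) For any constants $1<K_1<K_2$, there is a constant $b$ such that no polynomial-time algorithm distinguishes $\kappa_b(A)\le K_1$ from $\kappa_{n/b}(A)\ge K_2$.*

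*Proof.* By Theorem 3.1(b) and Lemma 2.1, every cluster of a tree as in (a) has at most $n/b\le\gamma\nu/8$ defects. This can be checked in polynomial time. By (11), no tree passes the check when the formula is unsatisfiable.

For (b), take a rational $\omega\in(1,K_1]$, and then take $\varepsilon$ so small that $\omega^k\ge2K_2$. ∎

Part (b) marks a sharp boundary. For fixed $r$, whether $\kappa_r(A)=1$ can be decided in polynomial time [11]. Tractability at all fixed ranks is lost as soon as 1 is replaced by any larger constant.

The construction also applies to compression in the 2-norm. Let $e(A)=(\lambda_{\max}(A)-\lambda_{\min}(A))/2$, which is the error of the best multiple of the identity.

**Corollary 4.2.** *Take $\omega=1+1/k$ in Theorem 4.1. In case (i), the block diagonal matrix $M$ satisfies $\|A-M\|_2\le2\varepsilon\,e(A)$. In case (ii), every symmetric $M$ with $\rho(M)\le n/b$ satisfies $\|A-M\|_2\ge(1-\varepsilon)e(A)$.*

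*Proof.* Here $\kappa\ge2$ and $e(A)=(\kappa-1)/2$. In case (i), (6) gives $\|A-M\|_2\le\kappa/(2k)\le2\varepsilon\,e(A)$. In case (ii), (11) and Lemma 2.1 give a unit vector $u$ that satisfies (7) and $(D_Su)^TM(D_Su)=u^TMu$. Subtraction yields $2\|A-M\|_2\ge(1-\varepsilon)(\kappa-1)$. ∎

### 4.3. Matrices on 2D and 3D meshes

A *block stencil matrix* on the mesh $\{1:N\}^d$ has the same number of unknowns at every mesh point, and couples only equal or adjacent points. This is the block 5-point pattern for $d=2$ and the block 7-point pattern for $d=3$. With at most $b$ unknowns per point, the lexicographic ordering gives $\rho(A)\le2bN^{d-1}$. As before, a tree may separate any two unknowns, including those at the same point.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1/2]$ and $d\in\{2,3\}$, and let $k=\lceil1/\varepsilon\rceil$. There is $b\le\exp(\varepsilon^{-O(1)})$ for which a 3-CNF formula and a rational $\omega>1$ can be transformed in polynomial time into a rational SPD block stencil matrix $A$ with at most $b$ unknowns per point and $\kappa(A)=\omega^k$, such that:*

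*(i) if the formula is satisfiable, then $\kappa_b(A)\le\kappa(A)^\varepsilon$;*

*(ii) otherwise, (8) holds for all $r\le N^{d-1}/b$.*

*Proof.* We lay out the graph from the proof of Theorem 4.1 on the mesh, in the standard manner of circuit layouts [13]. Each pair of distinct adjacent vertices needs one route.

For $d=2$, take $N=\nu$ and put vertex $s$ at $(s,s)$. Route the pair $s,t$ along two straight segments through $(s,t)$. A point $(i,j)$ is visited only by routes that end at $i$ or $j$, and hence at most $2\Delta$ times.

For $d=3$, take $N=\lceil\sqrt\nu\rceil$ and put the vertices at distinct points $(i,j,1)$. Orient each pair, say from $(i,j,1)$ to $(i',j',1)$. At most $\Delta N$ pairs share a value of $i$, and at most $\Delta N$ share a value of $j'$. Greedily assign $2\Delta N$ tags so that pairs sharing either value have different tags. Allocate $2\Delta$ tags to each layer $z$. A pair whose tag belongs to layer $z$ takes the route
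$$(i,j,1)\to(i,j,z)\to(i,j',z)\to(i',j',z)\to(i',j',1).$$
Each point meets at most $\Delta$ vertical segments, and at most $2\Delta$ segments in each of the other two directions.

Put all sites of $s$ at the mesh point of $s$. Replace each link (10) by a chain of links, with a new site at every intermediate point of the route. Add isolated sites so that all points carry equally many sites. This number is at most $\exp(\varepsilon^{-O(1)})$, and (5) is now a block stencil matrix.

In the satisfiable case, give each chain the common color of its ends, and give each isolated site a new color. Theorem 3.1(a) again yields $\kappa(A,M)\le\omega$.

To bound $\rho(M)$, order the sites color by color. Within a color, list the original sites first and then the chains, each in path order. Let $S$ be an initial segment of the indices. The nonzero rows of $M_{S,S^c}$ belong to the original sites of the current color or to the last two sites met by $S$. Their number is at most $\exp(\varepsilon^{-O(1)})$. The off-diagonal block row of an interval has at most twice this rank. Any tree whose clusters are intervals therefore proves (i).

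In the unsatisfiable case, let a defect on a chain make both end vertices faulty. Each defect still affects at most two vertices. If both end vertices are nonfaulty, the ends of the chain lie on the same side. The proof of (11) thus applies unchanged, and (8) holds for $r\le\gamma\nu/8$. Since $\nu\ge N^{d-1}/4$, enlarging $b$ proves (ii). ∎

**Remark 1.** These theorems concern the choice of a preconditioner within a format. They do not say that the linear systems are hard to solve. Indeed, (5) has a sparse inverse and at most $k+1$ distinct eigenvalues. The mesh matrices have block versions of the sparsity patterns in [24], but we do not claim that they discretize an elliptic operator. Preconditioners of large hierarchical rank are not covered. Examples are overlapping Schwarz methods and eSIF [22], which retains the off-diagonal blocks of $A$.

## 5. A PARTITIONING ALGORITHM FOR A FIXED BLOCK SIZE

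The constant $b$ in Theorem 4.1 grows quickly with $1/\varepsilon$. We now show that some exponential growth is necessary. We need a known interpolation fact [19], with a bound on the coefficients.

**Lemma 5.1.** *Let $Y\subseteq\{\pm1\}^q$ have at most $b$ elements. Every function $f:Y\to[-1,1]$ agrees on $Y$ with a polynomial of degree at most $\log_2b$ whose coefficients have absolute sum at most $c'_b$. The constant $c'_b$ depends only on $b$.*

*Proof.* Use induction on $|Y|$, with the degree bound $\log_2|Y|$. A constant suffices for one point. Otherwise, some coordinate $y_i$ divides $Y$ into nonempty sets $Y_0,Y_1$ with $|Y_1|\le|Y|/2$. Let $p_0$ interpolate $f$ on $Y_0$, and let $p_1$ interpolate $f-p_0$ on $Y_1$. Then
$$p_0+\tfrac12(1\pm y_i)\,p_1,$$
with the sign that selects $Y_1$, interpolates $f$ and has degree at most $\log_2|Y|$. If $c$ bounds the coefficient sums for smaller sets, the new sum is at most $c+c(1+c)$. ∎

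Let $\beta_b(A)$ be the minimum of $\kappa(A,M)$ over all SPD matrices $M$ that are block diagonal for some partition into blocks of size at most $b$.

**Theorem 5.1.** *For every fixed $b$, a polynomial-time algorithm finds, for any rational SPD matrix $A$, a partition into blocks of size at most $b$ whose block Jacobi preconditioner satisfies*
$$\kappa(A,M)\le c_b\,\beta_b(A)^{2+\log_2b}.$$
*The constant $c_b$ depends only on $b$.*

*Proof.* Let $K$ run through $1,2,4,\dots$, up to the first value exceeding $\operatorname{tr}(A)\operatorname{tr}(A^{-1})$. For each $K$, list all sets $B$ with
$$|B|\le b,\qquad D_BAD_B\preceq KA.\tag{13}$$
The second condition says that $\sigma_1(C_B)\le(K-1)/(K+1)$. Put two indices in the same block if no listed set separates them. Among the resulting partitions with blocks of size at most $b$, return one whose condition number is smallest up to a factor of 2. For fixed $b$, this takes polynomial time.

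Consider the value of $K$ in $[\beta_b(A),2\beta_b(A))$. Scale an optimal preconditioner $M_*$ so that $M_*\preceq A\preceq KM_*$. Each block $B$ of $M_*$ satisfies (13), because $D_BM_*D_B=M_*$. The computed partition therefore refines the optimal one, and its blocks have size at most $b$.

Let $M$ and $\bar A$ be the block Jacobi matrices of the computed and optimal partitions, respectively. Taking diagonal blocks gives $M_*\preceq\bar A\preceq KM_*$, and hence
$$K^{-1}\bar A\preceq A\preceq K\bar A.\tag{14}$$

Fix an optimal block, and let $A_0,M_0$ be the corresponding submatrices of $A,M$. By (13), the restriction of each listed $D_B$ has operator norm at most $\sqrt K$ in the $A_0$-norm. Map each index of the block to its vector of signs under the listed matrices. Lemma 5.1 shows that any sign matrix $D$ that is constant on the computed blocks is a polynomial in these restrictions, of degree at most $\log_2b$ and with coefficient sum at most $c'_b$. Therefore
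$$DA_0D\preceq(c'_b)^2K^{\log_2b}A_0.$$
Averaging over $D$ gives the same upper bound for $M_0$. The Cauchy–Schwarz inequality gives $A_0\preceq bM_0$. Together with (14), these bounds yield
$$\kappa(A,M)\le b\,(c'_b)^2K^{2+\log_2b}.$$
Since $K<2\beta_b(A)$, the theorem follows. ∎

If the blocks in Theorem 4.1(i) had size less than $2^{k-2}$, this algorithm would distinguish the two cases for large $\omega$. Assuming P $\ne$ NP, the smallest block size for which Theorem 4.1 holds thus lies between $2^{1/\varepsilon-2}$ and $\exp(\varepsilon^{-O(1)})$.

## 6. CONCLUSIONS

For a given cut and rank, scaling followed by compression is optimal. Choosing the cuts is intractable in the worst case. Unless P = NP, the existence of a nearly perfect preconditioner with bounded blocks does not allow a polynomial-time method to gain even a fixed small percentage in the condition number, although the method may use ranks up to a small constant fraction of $n$. The same obstruction to constant-rank preconditioning occurs for block stencil matrices in two and three dimensions, up to a constant fraction of the rank of an exact representation.

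A guarantee for a black-box partitioning method must therefore restrict the matrices, enlarge the format, or accept a loss that grows with the reference rank. Theorem 5.1 is a guarantee of the last kind for block Jacobi, and we do not know whether it extends to general hierarchical preconditioners. It also remains open whether good partitions can be found for M-matrices or scalar diffusion problems, where graph partitioning methods [14] may apply.
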